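\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{graphicx}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\runin}[1]{\vspace{5pt}\noindent\textbf{#1}}

\title{A Little Shifting Can Go the Wrong Way:\\ When Least-Squares Training with Shared Microexponents Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Training with shared microexponents (MX) rounds each activation twice, along rows for the forward product and along columns for the weight gradient. This paper shows that when the two power-of-two scales differ, the rounding can act as weight decay with the wrong sign. We study stochastic gradient descent on a linear layer with squared loss, with bounded continuous data whose channels are exactly or nearly dependent, and with every operand rounded to nearest. We find the limiting dynamics as the mantissa width $m$ grows. For all large $m$, the sign of one explicit eigenvalue decides whether predictions track exact arithmetic forever or the loss blows up after order $m4^m$ steps. Without weight decay, one outlier channel can cause the blow-up. Rounding the second copy from the first always prevents it in this model. A separate finite example diverges in MX4, MX6, and MX9 at every learning rate. For full-batch least squares on arbitrary full-rank data, and a general class of tiled formats, we also show that signal-to-noise ratio controls the excess loss at small learning rates if the backward product is unbiased. Any bias beyond a constant gain rules out such a guarantee.
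\end{abstract}

\section{Introduction}\label{sec:intro}
The cost of large models has pushed training arithmetic down to a handful of bits per value. Block formats make this possible by letting nearby values share an exponent. Rouhani et al.~\cite{bdr} organized these formats in the Block Data Representations (BDR) framework and selected the MX family from it. The later microscaling formats~\cite{ocp} follow the same principle.

That study judges a format by efficiency, accuracy, and friction, the last being the work needed to make an existing recipe succeed. It models efficiency by circuit area and memory, and accuracy by quantization signal-to-noise ratio (QSNR). Friction is assessed by experiment: MX9 replaced FP32 in many training runs with no change of recipe. This leaves open the question on which the choice of a format rests. \emph{When does a high QSNR guarantee that training works?}

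We answer this question for a linear layer with squared loss. The answer depends on a feature of MX that QSNR does not measure. Blocks must lie along the reduction dimension, so the forward and backward products use different rounded copies of the same activations. This is known to bias the gradient~\cite{tetrajet} and has been linked to instability in experiments~\cite{transp}. To our knowledge, the sign and size of the resulting drift have not been determined before. We obtain three results.

\begin{itemize}[leftmargin=*]
\item \emph{A mechanism.} Round a uniformly spread value to two grids. If both have step $\Delta$, the errors have covariance $\Delta^2/12$. If one step is larger by any power of two, the covariance is $-\Delta^2/24$ (Lemma~\ref{lem:round}). A small data set built on this sign change makes MX4, MX6, and MX9 diverge from an exact minimizer at every learning rate (Proposition~\ref{prop:example}).

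\item \emph{An exact stability threshold.} For bounded continuous data in fixed dimension, the weights in the nearly flat directions converge, as $m\to\infty$, to an Ornstein--Uhlenbeck process with an explicit drift matrix. Let $\lambda$ be its smallest eigenvalue and $\eta$ the learning rate. For large $m$, predictions stay within $O(2^{-m})$ of exact arithmetic in root mean square for all time if $\lambda>0$. If $\lambda<0$, the loss blows up after $(\ln 2+o(1))\,m4^m/(\eta|\lambda|)$ steps (Theorem~\ref{thm:main}). Weights, activations, and residuals are all rounded deterministically, and no noise model is assumed.

\item \emph{A worst-case classification.} For full-batch training on arbitrary full-rank data, under mild axioms on the format, an unbiased backward product gives an excess loss of the order of the noise-to-signal ratio at small learning rates. A bias beyond a constant gain allows an arbitrarily large relative excess at all learning rates (Theorem~\ref{thm:class}).
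\end{itemize}

In particular, there is one fixed regression problem on which scalar floating-point of a fixed width is stable, while MX diverges at every sufficiently large width. No QSNR threshold can therefore certify a drop-in replacement. Within the model of Theorem~\ref{thm:main}, the instability disappears if the backward copy is rounded from the forward copy, although this makes the backward copy less accurate.

\section{Quantization Overview}\label{sec:overview}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $[x]_\Delta$ for the multiple of $\Delta$ nearest to $x$, with ties to even. Throughout, $\eps=2^{-m}$.

\runin{BDR Quantization.}
A vector is cut into blocks of size $k_1$ and sub-blocks of size $k_2$. Let $E$ and $E'$ be the values of $\lfloor\log_2\max|x_i|\rfloor$ over a block and over one of its sub-blocks. The entries of that sub-block have \emph{scale}
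\[
S=2^{1+\max(E',\,E-\beta)},
\]
where $\beta\ge0$ is the largest allowed shift, and they are quantized as $Q(x)_i=[x_i]_{\eps S}$. A magnitude that rounds up to $S$ may be kept or clamped to $(1-\eps)S$, by a rule that ignores signs and positions and commutes with doubling. A zero block stays zero. In all cases
\begin{equation}\label{eq:rel}
|Q(x)-x|\le 2\sqrt{k_1}\,\eps|x|.
\end{equation}

MX4, MX6, and MX9 have $(k_1,k_2,\beta)=(16,2,1)$ and $m=2,4,7$. The MXFP4 format of~\cite{ocp} has $(32,1,2)$ and $m=2$. Block floating-point is the case $\beta=0$, and scalar floating-point is the case $k_1=1$. We take the range of $E$ to be unlimited.

\runin{Compute Flow.}
A batch consists of activations $\widetilde X\in\R^{M\times d}$ and labels $y\in\R^M$, with $M$ and $d$ multiples of $k_1$. The forward product uses $A=Q_{\rm row}(\widetilde X)$, in which each row is quantized. The weight gradient needs a copy $B$ that is quantized by columns. We compare two ways to produce it:
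\begin{itemize}[leftmargin=*]
\item the \emph{direct flow} $B=Q_{\rm col}(\widetilde X)$ of~\cite{bdr,ocp};
\item the \emph{requantized flow} $B=Q_{\rm col}(A)$, a deterministic version of the double quantization in~\cite{tetrajet}.
\end{itemize}
One step of stochastic gradient descent (SGD) is
\begin{equation}\label{eq:flow}
\begin{aligned}
r_t&=A_t\,Q(w_t)-y_t,\\
w_{t+1}&=w_t-\eta\big(B_t^{\top}Q(r_t)+\mu\eps^2w_t\big).
\end{aligned}
\end{equation}
Both operands of both products are quantized. Accumulation and the master weights $w_t$ are exact. The weight decay is written $\mu\eps^2$, with $\mu\ge0$, because this is the size at which it competes with rounding.

\section{Two-Copy Rounding}\label{sec:two}
Apart from the rounding of $w_t$ and $r_t$, the mean update is governed by $\E[B^\top A]$. When $B=A$, rounding noise adds its variance to the diagonal of this matrix and acts as a ridge penalty, as input noise usually does~\cite{bishop}. With two copies, the variance is replaced by a covariance.

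\begin{lemma}\label{lem:round}
Let $\Delta/\Delta'$ be an integer power of two, and let $x$ be uniform on $[0,2\max(\Delta,\Delta'))$. Put $\nu=[x]_\Delta-x$ and $\nu'=[x]_{\Delta'}-x$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\Delta\ne\Delta'$, then
\[
\E[\nu\nu']=-\tfrac1{24}\min(\Delta,\Delta')^2,
\]
and $\E[\nu'\varphi(\nu)]\le0$ for every nondecreasing $\varphi:\R\to\R$.
\item The requantization error $\nu''=[[x]_\Delta]_{\Delta'}-[x]_\Delta$ has mean zero and is independent of $\nu$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{sec:proof1}. The sign is negative because the rounding thresholds of the coarse grid are points of the fine grid. Just above such a threshold, one copy rounds up and the other rounds down. A shift by one bit already produces the full effect. The statement about $\varphi$ shows that the sign survives any monotone dependence of the residual on the forward error.

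\runin{A Finite Example.}
The effect is present at the widths used in hardware.

\begin{proposition}\label{prop:example}
Let $m\ge2$, $k_2\in\{1,2,4\}$, and $\mu=0$, and let $k_1\ge8$ be a multiple of $4$. There is a single $k_1\times k_1$ batch for which $w=0$ minimizes the exact squared loss, but on which the direct flow started from $w_0=0$ satisfies
\[
|w_t|\ge2\big((1+\eta k_1/8)^t-1\big)\quad\text{for every }\eta>0.
\]
\end{proposition}

To see this, let $x$ be the row whose first four entries are $2^{m-1}$ plus the offsets
\[
(1.1,\ 0.4,\ 0.9,\ 0.6),
\]
whose fifth entry is $2^{m+\beta}$, and whose other entries vanish. Permute its entries by $\pi=\mathrm{id}$, $(12)(34)$, $(13)(24)$, $(14)(23)$, and attach the signs $\chi_\pi=1,1,-1,-1$. Give the row $\pi x$ the label $-\chi_\pi$, and repeat each row $k_1/4$ times. With $v=(1,1,-1,-1,0,\dots,0)$, every vector $z$ satisfies
\[
\langle\pi z,v\rangle=\chi_\pi\langle z,v\rangle,\qquad
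\sum_\pi\chi_\pi\,\pi z=\langle z,v\rangle v .
\]
Since $\langle x,v\rangle=0$, the exact gradient vanishes at $w=0$.

In the first four channels, the row step is $2$ and the column step is $1$. The offsets become $(2,0,0,0)$ in $A$ and $(1,0,1,1)$ in $B$. Their inner products with $v$ are $2$ and $-1$. Suppose that $w=cv$ with $c\ge0$. Then $Q(w)=\hat cv$ with $\hat c\ge c/2$. The residuals $\chi_\pi(2\hat c+1)$ round to $\chi_\pi\rho$ with $\rho\ge(c+1)/2$, and the computed gradient is $-(k_1/4)\rho v$. Each step thus multiplies $c+1$ by at least $1+\eta k_1/8$, which proves the proposition.

No activation in this example underflows or is clamped. For MX, the fifth channel is less than four times as large as the first four. The example does rely on symmetric data and a symmetric start. The next section removes both restrictions for large $m$.

\section{Design Space Exploration}\label{sec:design}
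We first determine which flows are stable on continuous data. We then ask which formats carry a guarantee on all data.

\subsection{Continuous Data}
At step $t$ the activations and labels are
\[
\widetilde X_t=X_t+\eps Z_t,\qquad y_t=\widetilde X_tw^*+\xi_t .
\]
The triples $(X_t,Z_t,\xi_t)$ are independent copies of $(X,Z,\xi)$. Their law, the dimensions, and $w^*,\eta,\mu$ do not depend on $m$. We assume the following.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item $X$, $Z$, and $\xi$ are bounded and independent, $\E Z=0$, and $\E\xi=0$.
\item Any two distinct entries of $X$ have a joint density, and $\xi$ has a density on $\R^M$.
\item $0<\eta\|X\|^2\le1$ almost surely, and $\Sigma=\E[X^\top X]$ has a nonzero null space $\cN$.
\end{enumerate}
When $Z=0$, this is one fixed problem whose channels obey a linear relation, as they do after mean subtraction. The term $\eps Z$ covers nearly dependent channels, with a variance along $\cN$ comparable to that of the rounding noise. Put $\Lambda=\E[Z^\top Z]$, and let $P$ be the orthogonal projection onto $\cN$.

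\runin{Stability Matrix.}
Let $S^r_{ij}$ and $S^c_{ij}$ be the scales that $X_{ij}$ receives in row and column quantization. They do not depend on $m$. For the direct flow, define
\begin{equation}\label{eq:gamma}
\gamma_j=\frac18\sum_{i}\E\Big[\min(S^r_{ij},S^c_{ij})^2\Big(\mathbf 1\{S^r_{ij}=S^c_{ij}\}-\frac13\Big)\Big].
\end{equation}
Thus $\gamma_j<0$ exactly when the two scales of channel $j$ agree less than one third of the time, in the weighted sense shown. For the requantized flow, define
\begin{equation}\label{eq:gamma2}
\gamma_j=\frac1{12}\sum_i\E\big[(S^r_{ij})^2\big].
\end{equation}
Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$, and let $\lambda$ be the smallest eigenvalue of
\[
K=P(\Lambda+\Gamma+\mu I)P\quad\text{on }\cN .
\]

We write $L(w)=\E|A\,Q(w)-y|^2$ for the loss of a given $w$ on a fresh batch. The reference run $\bar w_t$ is SGD in exact arithmetic, without weight decay, on the batches $(X_t,X_tw^*+\xi_t)$ and from the same start. The \emph{prediction gap} is
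\[
G_t=\E\,|A_tQ(w_t)-X_t\bar w_t|^2 .
\]

\begin{theorem}\label{thm:main}
Fix $k_1,k_2,\beta$, either flow, a problem satisfying (D1)--(D3), and any $w_0\in\R^d$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Fix $\tau>0$ and let $t=\lfloor4^m\tau/\eta\rfloor$. As $m\to\infty$, the vector $P(w_t-w^*)$ converges in law to $Y_\tau$, where $Y_0=P(w_0-w^*)$ and
\[
dY=-\big(KY+P(\Gamma+\mu I)w^*\big)d\tau+D^{1/2}dW .
\]
Here $W$ is Brownian motion on $\cN$, and $D$ is a constant positive definite matrix on $\cN$.

\item If $\lambda>0$, there is $C$ such that, for all large $m$ and all $t$,
\[
\E|w_t|^2\le C,\qquad G_t\le C\,4^{-m}.
\]

\item If $\lambda<0$ and $0<\delta<\min(1,|\lambda|)$, there is $C$ such that, for all large $m$ and all $t$ with $\tau=\eta4^{-m}t\ge C$,
\begin{gather*}
\Pr\big[\,|w_t|\ge e^{(|\lambda|-\delta)\tau}\big]\ge(1-\delta)\,e^{-C4^{-m}\tau},\\
\E|w_t|^2\le Ce^{2(|\lambda|+\delta)\tau}.
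\end{gather*}
For each large $m$, $\E L(w_t)\to\infty$ as $t\to\infty$.

\item If $\lambda<0$, put
\[
t^*=\frac{m\,4^m\ln2}{\eta|\lambda|}
\]
and fix $\theta\in(0,1)$. As $m\to\infty$, $G_t\to0$ uniformly over $t\le(1-\theta)t^*$, whereas $L(w_t)\to\infty$ in probability at $t=\lceil(1+\theta)t^*\rceil$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof1} contains the proof. By part (d), an unstable run matches full precision for almost its whole lifetime. Each added mantissa bit postpones the failure by a factor of about four.

\subsection{Basic Formats}
\begin{corollary}\label{cor}
Assume (D1)--(D3).
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The requantized flow always has $\lambda>0$. So does the direct flow in scalar floating-point.
\item Let $Z=0$ and $\mu=0$, and let $0\ne v\in\cN$. Suppose that each channel $j$ with $v_j\neq0$ shares a block with a channel $j'$ such that $\min_i|X_{ij'}|\ge2^{\beta+1}\max_i|X_{ij}|$ almost surely. Then the direct flow has $\lambda<0$.
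\end{enumerate}
\end{corollary}

Indeed, in (i) every $\gamma_j$ is positive. In (ii), $S^r_{ij}\ge2S^c_{ij}$ whenever $v_j\ne0$, so $v^\top Kv=\sum_j\gamma_jv_j^2<0$.

\runin{One Outlier Channel.}
Consider MX with independent rows. Let three channels be independent uniform variables on $[0,1]$ with their average subtracted. Let a fourth channel in the same block be uniform on $[4,8]$, and let the others be uniform on $[0,1]$, all independently. Corollary~\ref{cor}(ii) applies with $v=(1,1,1,0,\dots,0)$. On this fixed problem, exact SGD is bounded in mean square. So are scalar floating-point and requantized MX for all large $m$. Direct MX diverges for all large $m$.

\runin{Remedies.}
For large $m$, both flows place $B$ on the same grid, and the direct flow picks the nearest grid point. Requantization therefore gives up accuracy in $B$, and in return it restores stability. Alternatively, weight decay can be added. If $\lambda_0<0$ is the value of $\lambda$ at $\mu=0$, the critical decay coefficient is $|\lambda_0|4^{-m}$. This depends on the data, but \eqref{eq:gamma} needs only the exponents that the hardware already computes.

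\subsection{Arbitrary Data}
We now drop all distributional assumptions and allow a general format. A fixed data set $(X,y)$ is used in full at every step, without weight decay. It is cut into $k\times k$ tiles, and a \emph{band} is a row of tiles with its $k$ labels. A deterministic map $F$ quantizes each tile, giving the forward matrix $A$. A deterministic map sends $w$ to quantized weights $q$.

The backward product is a black box. Given a tile $T$ and the residuals $r\in\R^k$ of its band, it returns a possibly random vector in $\R^k$ with mean $\Psi(T,r)$. These vectors are summed over the bands to form a gradient $g$, and $w$ moves to $w-\eta g$. Randomness is fresh at each step. We assume the following, where $\ee_j$ is the $j$th basis vector.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $F$ and $\Psi(\cdot,r)$ commute with multiplication by $\pm2^i$, $i\in\mathbb Z$. If column $j$ of $T$ is zero, then $F(T)\ee_j=0$ and $\Psi_j(T,r)=0$. Also $F(\ee_1\ee_j^\top)=\ee_1\ee_j^\top$.
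\item $|q-w|\le\alpha|w|$ for some $\alpha\in(0,1)$, and the entries of $q$ have the form $\pm2^ic$ with $c$ in a fixed finite set.
\item The output of the box has second moment at most $C_T|r|^2$, where $C_T$ may depend on the tile.
\end{enumerate}

The format is \emph{unbiased} if $\Psi(T,r)=F(T)^\top r$ always. It is \emph{biased} if, for some $j$, the vectors
\begin{equation}\label{eq:pairs}
\big(\langle F(T)\ee_j,r\rangle,\ \Psi_j(T,r)\big)
\end{equation}
span $\R^2$ as $(T,r)$ ranges over the pairs for which $\Psi_j(T,\cdot)$ is continuous at $r$. A format that is neither differs from an unbiased one only by a constant gain in each column and by its values at discontinuities.

Suppose that $A$ has full column rank. Let $w^*$ minimize $|Aw-y|^2$, and let $L^*$ be the minimum. Define the size of the problem and the long-run excess loss by
\begin{gather*}
\mathcal B=L^*+\|A\|^2|w^*|^2,\\
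\mathcal E=\limsup_{n\to\infty}\frac1n\sum_{t<n}\E|Aq_t-y|^2-L^*.
\end{gather*}
The comparison is thus with exact optimization on the rounded data $A$.

\begin{theorem}\label{thm:class}
Assume (F1)--(F3).
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If the format is unbiased, every full-rank problem has an $\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and all $w_0$,
\[
\mathcal E\le\frac{2\alpha^2}{1-\alpha^2}\,\mathcal B .
\]
If $g=A^\top\hat r$, where $\hat r$ is an unbiased rounding of the residual vector $r$ with $\E|\hat r-r|^2\le\alpha^2|r|^2$, then $\eta_0=1/(4\|A\|^2)$ works for every condition number.
\item If the format is biased, then for every $R$ there is a full-rank problem with $3k$ channels on which $\mathcal E>R\,\mathcal B$ for all $\eta>0$ and all $w_0$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof2} contains the proof. Both round-to-nearest flows are biased. For $T=\ee_1\ee_1^\top$ and $r=c\,\ee_1$ with $1<c<1+\eps$, the vector \eqref{eq:pairs} is $(c,1)$. Stochastic rounding does not by itself remove the bias. Independent unbiased roundings of $r$ and of the \emph{unrounded} tile give $\Psi(T,r)=T^\top r$, which is biased as soon as $F$ changes some tile. Table~\ref{tab} summarizes the two theorems.

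\begin{table}[t]
\caption{Least-squares training under different flows. The middle column refers to Theorem~\ref{thm:main} at large $m$, and the last to Theorem~\ref{thm:class}.}
\label{tab}
\centering
\resizebox{\columnwidth}{!}{
\begin{tabular}{|l|c|c|}
\hline
Backward product & Continuous data & Worst-case $\mathcal E/\mathcal B$\\ \hline
MX, direct, nearest & Sign of $\lambda$ decides & Unbounded\\ \hline
MX, requantized, nearest & Stable & Unbounded\\ \hline
Scalar floating-point, nearest & Stable & Unbounded\\ \hline
Unbiased for $A^\top r$, small $\eta$ & Not covered & $\le2\alpha^2/(1-\alpha^2)$\\ \hline
\end{tabular}}
\end{table}

\section{Related Work}
The closest work falls into two groups: training recipes and analyses of quantized optimization.

Among recipes, unbiased rounding of gradients is advocated in~\cite{luq}. TetraJet~\cite{tetrajet} observes that the direct flow is biased, and removes the bias by stochastically requantizing the forward copy. Rahimifar et al.~\cite{transp} attribute FP4 instabilities to the change of scale under transposition. They use square blocks for weights and gradients and keep one-dimensional blocks for activations. The identification of the mismatch and the idea of requantization come from this literature. We add the sign and size of the drift, the stability threshold, and the fact that deterministic requantization suffices on continuous data.

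Among analyses, ZipML~\cite{zipml} uses two independent stochastic copies of the data to cancel the ridge term. Zhang, Su, and Zou~\cite{zsz} bound the risk of linear regression with one data copy and unbiased rounding. Wang and Mahoney~\cite{wm} separate the effects of forward and backward stochastic rounding. Independent unbiased roundings have zero covariance, so they cannot produce the negative term in~\eqref{eq:gamma}. For deterministic rounding, \cite{zamirai} studies lost weight updates in least squares, and \cite{ste} shows that straight-through training can keep oscillating while its errors average to zero. Outside machine learning, an unmatched transpose is a known cause of nonconvergence in tomography~\cite{dong}.

Our proofs use several classical ideas. The covariance in Lemma~\ref{lem:round} is a shifted form of Franel's integral of two sawtooth functions~\cite{franel}. The Fourier argument in Lemma~\ref{lem:moments} belongs to the statistical theory of quantization~\cite{widrow}. Slow diffusion limits of SGD along a set of minimizers were developed for smooth updates and small learning rates in~\cite{lwa}. Here the learning rate is fixed, the update is discontinuous, and the small parameter is the precision.

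\section{Conclusion}
For least squares, the stability of block-format training depends on how the two copies of the activations are coupled, which their QSNR does not reveal. Power-of-two scales and rounding to nearest can couple them with the wrong sign. Theorem~\ref{thm:main} gives the resulting threshold and blow-up time, and Theorem~\ref{thm:class} identifies the formats for which QSNR yields a worst-case guarantee.

The results concern one linear layer trained by SGD. The width from which Theorem~\ref{thm:main} applies depends on the problem and is not explicit, and for $\lambda=0$ we obtain only the limit law. Nothing here contradicts the measurements in~\cite{bdr}. Outlier channels are common in large transformers~\cite{dettmers}, but whether they line up with nearly flat directions in a given model has to be measured.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}
We first compute the moments of the rounding errors. We then split the weights into a fast part that contracts and a slow part driven by $K$. Constants $c,C>0$ may change from line to line and never depend on $m$ or $t$. The symbol $o(1)$ denotes a deterministic quantity that tends to zero as $m\to\infty$, and $m$ is always taken large. For a random vector, $\|x\|_p=(\E|x|^p)^{1/p}$.

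\subsection{Proof of Lemma~\ref{lem:round}}
View $x$ as uniform on a circle of length $2\max(\Delta,\Delta')$. Then $\nu$ is uniform on $[-\Delta/2,\Delta/2]$, the point $[x]_\Delta$ is uniform on the grid in this circle, and the two are independent. The error $\nu''$ is an odd function of that grid point. This gives (ii).

For (i), suppose first that $\Delta>\Delta'$. Then $\nu'=\nu-[\nu]_{\Delta'}$ almost surely. Hence $\nu'=\psi'(\nu)$ for
\[
\psi(z)=\tfrac12\operatorname{dist}(z,\Delta'\mathbb Z)^2 .
\]
Suppose next that $\Delta'=2\ell\Delta$ for an integer $\ell\ge1$. Given $\nu>0$, we have $\nu'=\nu+i\Delta$ with $i$ uniform on $\{-\ell,\dots,\ell-1\}$. By symmetry, $\E[\nu'\mid\nu]=\nu-\operatorname{sgn}(\nu)\Delta/2=\psi'(\nu)$ for
\[
\psi(z)=\tfrac12(\Delta/2-|z|)^2 .
\]
In both cases $\psi$ is Lipschitz, nonnegative, and zero at $\pm\Delta/2$. Integration by parts gives
\[
\E[\nu'\varphi(\nu)]=-\frac1\Delta\int_{-\Delta/2}^{\Delta/2}\psi\,d\varphi\le0 .
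\]
For $\varphi(z)=z$ this equals $-\E\psi(\nu)=-\min(\Delta,\Delta')^2/24$. \hfill$\blacksquare$

\subsection{Moments of the Rounding Errors}
Write $A=X+\eps a$ and $B=X+\eps b$. By \eqref{eq:rel}, the matrices $a$ and $b$ are bounded uniformly in $m$. For $\rho\in\R^M$, put
\[
h(\rho)=\eps^{-1}\big(\E\,Q(\rho-\xi)-\rho\big).
\]

\begin{lemma}\label{lem:moments}
As $m\to\infty$, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\E[a^\top X]\to0$, $\E[b^\top X]\to0$, $\E[b^\top Z]\to\Lambda$, and $\E[b^\top a]\to\Lambda+\Gamma$.
\item $\E[a^\top a]$ and $\E[b^\top b]$ have positive definite limits. For every polynomial $p$ and all indices, $\E[p(X)b_{ij}b_{i'j'}]$ converges.
\item $|h(\rho)|\le C(1+|\rho|)$, and $h\to0$ uniformly on bounded sets.
\end{enumerate}
\end{lemma}

\emph{Proof.} Let $S_*$ be a power of two that bounds all activation scales. Define the phases
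\[
\phi_{ij}=(X_{ij}/\eps+Z_{ij})\bmod2S_* .
\]
For two distinct entries, we claim that $(X,Z,\phi_{ij},\phi_{i'j'})$ converges in law to $(X,Z,U,U')$, where $U$ and $U'$ are uniform and independent of each other and of $(X,Z)$. A joint Fourier coefficient with integer phase frequencies $(l,l')\ne(0,0)$ has the form
\[
\E\Big[V\exp\Big(\frac{\mathrm i\pi(lX_{ij}+l'X_{i'j'})}{\eps S_*}\Big)\Big],
\]
with $V$ bounded and not depending on $m$. By (D2), $lX_{ij}+l'X_{i'j'}$ has a density. The coefficient therefore tends to zero by the Riemann--Lebesgue lemma, which proves the claim.

Almost surely, no $|X_{ij}|$ is zero or a power of two. On this event, for all large $m$, the matrices $X$, $\widetilde X$, and $A$ have the same row scales and the same column scales, and no clamping occurs. By bounded convergence, we may compute the limits with the scales of $X$ and without clamping. Then $a_{ij}-Z_{ij}$ is the error $\nu$ of Lemma~\ref{lem:round} at $x=\phi_{ij}$, with $\Delta=S^r_{ij}$ and $\Delta'=S^c_{ij}$. Likewise $b_{ij}-Z_{ij}$ is $\nu'$ in the direct flow and $\nu+\nu''$ in the requantized flow.

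These errors are bounded functions of $(X,\phi_{ij})$, continuous at almost every point of the limit law. We may therefore replace the phases by $U$ and $U'$. Given $(X,Z)$, the errors then have mean zero, and those of distinct entries are independent. For a single entry, both errors have positive variance, and Lemma~\ref{lem:round} with $\E\nu^2=\Delta^2/12$ gives the covariance used in \eqref{eq:gamma} or \eqref{eq:gamma2}. This proves (i) and (ii).

The bound in (iii) follows from \eqref{eq:rel}. The functions $x\mapsto(Q(x)-x)/\eps$ are uniformly bounded on bounded sets. The argument above, applied to one entry at a time, shows that their integrals against any compactly supported density tend to zero. For $\rho$ in a closed ball, the densities of $\rho-\xi$ have a common bounded support and form a compact subset of $L^1$. Hence the convergence is uniform in $\rho$. \hfill$\blacksquare$

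\subsection{Fast and Slow Coordinates}
Let $P'=I-P$, and note that $XP=0$ almost surely. Put $H=\E[B^\top A]+\mu\eps^2I$. Lemma~\ref{lem:moments} gives
\begin{gather*}
P'HP'=\Sigma+o(1),\qquad PHP=\eps^2(K+o(1)),\\
PHP'=o(\eps),\qquad P'HP=o(\eps).
\end{gather*}
The matrix $\E[A^\top A]$ has the same block form, with a positive definite matrix on $\cN$ in place of $K$. Thus $\E[A^\top A]\succeq c\eps^2I$, and by \eqref{eq:rel},
\begin{equation}\label{eq:loss}
L(w)\ge c\eps^2|w|^2-C .
\end{equation}

To remove the coupling $PHP'$, define
\[
R=P-PHP'(P'HP')^{-1}P'=P+o(\eps),
\]
with the inverse taken on $\cN^\perp$. Then $RHP'=0$, and
\begin{equation}\label{eq:R}
RH=\eps^2K_mP,\qquad RB^\top=\eps Pb^\top+o(\eps),
\end{equation}
where $K_m$ acts on $\cN$ and tends to $K$. The fast and slow coordinates are
\[
s=P'(w-w^*),\qquad n=R(w-w^*).
\]
They satisfy $n=P(w-w^*)+o(\eps)s$ and $|w|\le C(1+|n|+|s|)$.

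Write $q=Q(w)$ and $\rho=Aq-\widetilde Xw^*$, so that $r=\rho-\xi$. By \eqref{eq:rel},
\begin{equation}\label{eq:rho}
|\rho-Xs|\le C\eps(1+|w|).
\end{equation}

\runin{Fast Part.}
Projecting \eqref{eq:flow} onto $\cN^\perp$ and using \eqref{eq:rel} and \eqref{eq:rho} gives
\begin{equation*}
s_{t+1}=(I-\eta X_t^\top X_t)s_t+\eta X_t^\top\xi_t+O\big(\eps(1+|w_t|)\big).
\end{equation*}
The reference coordinate $\bar s_t=P'(\bar w_t-w^*)$ obeys this recursion without the last term. By (D3), $\|I-\eta X^\top X\|\le1$, and for fixed $s\in\cN^\perp$,
\[
\E|(I-\eta X^\top X)s|^2\le|s|^2-\eta s^\top\Sigma s\le(1-c)|s|^2 .
\]
The random linear map is thus a strict contraction in both $L^2$ and $L^4$. Minkowski's inequality shows that $\sup_t\|\bar s_t\|_4<\infty$, and that
\begin{gather}
\|s_{t+1}\|_2\le(1-c)\|s_t\|_2+C+C\eps\|n_t\|_2,\label{eq:fast}\\
\|s_t-\bar s_t\|_2+\sqrt{G_t}\le C\eps\big(1+\max_{l\le t}\|w_l\|_2\big).\label{eq:gap}
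\end{gather}
The bound on $G_t$ follows from the bound on $s_t-\bar s_t$ and \eqref{eq:rho}.

\runin{Slow Part.}
Let $\E_t$ denote expectation given the batches before step $t$. Averaging over $\xi$ first, we obtain
\begin{align*}
\E_t[B^\top Q(r)]={}&\E[B^\top A](q-w^*)+\eps\,\E[B^\top(a-Z)]w^*\\
&+\eps\,\E_t[B^\top h(\rho)].
\end{align*}
Add $\mu\eps^2w$ and multiply by $R$. By \eqref{eq:R}, the first term and the weight decay together give
\begin{align*}
&RH(q-w^*)+\mu\eps^2R(w-q+w^*)\\
&\qquad=\eps^2\big(K_mn+\mu Pw^*+O(\eps(1+|w|))\big).
\end{align*}
The second term gives $\eps^2(P\Gamma w^*+o(1))$ by Lemma~\ref{lem:moments}(i). The third has norm at most $C\eps^2\E_t|h(\rho)|$. With $f=P(\Gamma+\mu I)w^*$, we conclude that
\begin{gather}
n_{t+1}=n_t-\eta\eps^2(K_mn_t+f+u_t)-\eta\eps\,\zeta_t,\label{eq:slow}\\
|u_t|\le o(1)+C\eps|w_t|+C\,\E_t|h(\rho_t)|.\label{eq:rem}
\end{gather}
Here $u_t$ is a function of $w_t$, and $\zeta_t$ is $\eps^{-1}RB_t^\top Q(r_t)$ minus its conditional mean. From \eqref{eq:R}, \eqref{eq:rho}, and Lemma~\ref{lem:moments}(iii),
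\begin{equation}\label{eq:crude}
|u_t|+(\E_t|\zeta_t|^2)^{1/2}\le C(1+|s_t|+\eps|n_t|).
\end{equation}

With $\Phi=I-\eta\eps^2K_m$ on $\cN$, the solution of \eqref{eq:slow} is
\begin{equation}\label{eq:duhamel}
n_t=\Phi^tn_0-\sum_{l<t}\Phi^{t-1-l}\big(\eta\eps^2(f+u_l)+\eta\eps\zeta_l\big).
\end{equation}
We call $\tau=\eta\eps^2t$ the \emph{slow time}. For $\tau$ in a bounded range, $\Phi^t-e^{-K\tau}\to0$ uniformly. The constants in \eqref{eq:fast}--\eqref{eq:crude} do not depend on $w_0$.

\subsection{Upper Bounds and Part (b)}
Fix $\delta>0$. Square \eqref{eq:slow}, and use $\E_t\zeta_t=0$ and $\langle n,K_mn\rangle\ge(\lambda-o(1))|n|^2$. Bounding the cross term by \eqref{eq:crude} and Young's inequality gives
\begin{align*}
\E|n_{t+1}|^2\le{}&\big(1-2\eta\eps^2(\lambda-\delta/2)\big)\E|n_t|^2\\
&+C_\delta\eps^2(1+\E|s_t|^2).
\end{align*}
Squaring \eqref{eq:fast} gives, for some $c_1>0$,
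\[
\E|s_{t+1}|^2\le(1-c_1)\E|s_t|^2+C+C\eps^2\E|n_t|^2 .
\]
Therefore $V_t=\E|n_t|^2+(2C_\delta/c_1)\,\eps^2\,\E|s_t|^2$ satisfies, for large $m$,
\begin{equation}\label{eq:lyap}
V_{t+1}\le\big(1-2\eta\eps^2(\lambda-\delta)\big)V_t+C\eps^2 .
\end{equation}

If $\lambda>0$, take $\delta=\lambda/2$. Then $V_t$ is bounded uniformly in $t$ and $m$, and \eqref{eq:fast} and \eqref{eq:gap} give part (b). If $\lambda<0$, then \eqref{eq:lyap} and \eqref{eq:fast} give the second-moment bound in (c), for all $t\ge0$.

We record one more consequence, valid for any $\lambda$. For $\tau$ in a bounded range, and uniformly in the initial state,
\begin{equation}\label{eq:finite}
\begin{aligned}
\|n_t\|_2&\le C(1+|n_0|+\eps|s_0|),\\
\|s_t\|_2&\le(1-c)^t|s_0|+C(1+\eps|n_0|+\eps^2|s_0|).
\end{aligned}
\end{equation}

\subsection{Part (a)}
Fix $w_0$ and $\tau$. All estimates below are uniform over $l\le t$. By \eqref{eq:finite}, $\|w_l\|_2\le C$. By \eqref{eq:rho} and \eqref{eq:gap}, $\|\rho_l-X_l\bar s_l\|_2\le C\eps$. Since $\bar s_l$ is bounded in $L^4$, for every $J>0$ we have
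\[
\|h(\rho_l)\|_2\le\sup_{|\rho|\le J}|h(\rho)|+C\Pr[|\rho_l|>J]^{1/4}+C\eps .
\]
Let $m\to\infty$ and then $J\to\infty$. Lemma~\ref{lem:moments}(iii) and \eqref{eq:rem} give $\|u_l\|_2=o(1)$. Hence the terms $u_l$ contribute $o(1)$ to \eqref{eq:duhamel} in $L^2$.

Let $\bar\zeta_l$ be $Pb_l^\top(X_l\bar s_l-\xi_l)$ minus its conditional mean. By \eqref{eq:rel} and \eqref{eq:R}, $\|\zeta_l-\bar\zeta_l\|_2=o(1)$. Both sequences are martingale differences, and there are $O(\eps^{-2})$ terms. Replacing $\zeta_l$ by $\bar\zeta_l$ therefore also changes \eqref{eq:duhamel} by $o(1)$ in $L^2$.

We use the martingale central limit theorem~\cite[Cor.~3.1]{hh} in the following form. Suppose that, in each row of a martingale difference array, the fourth moments sum to $o(1)$ and the sum of the conditional covariances tends in probability to a constant matrix. Then the row sums tend in law to the centered Gaussian with that covariance.

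The $\bar\zeta_l$ are bounded in $L^4$, so the fourth moments of the terms $\eta\eps\Phi^{t-1-l}\bar\zeta_l$ sum to $O(\eps^2)$. The conditional covariance of $\bar\zeta_l$ is a quadratic polynomial in $\bar s_l$. By Lemma~\ref{lem:moments}, its coefficients converge to those of a matrix polynomial $\mathcal C$. The label noise alone contributes $P\,\E[b^\top\operatorname{Cov}(\xi)b]P$, and $\operatorname{Cov}(\xi)\succ0$ by (D2). Thus $\mathcal C(s)\succeq cI$ on $\cN$ for all $s$.

The recursion for $\bar s_l$ does not involve $m$ and contracts in $L^2$. It has a stationary solution $\bar s^{\,\infty}_l$, which $\bar s_l$ approaches geometrically in $L^2$. This solution is a function of an i.i.d.\ sequence and so is ergodic. Hence the time averages of $\eta\,\mathcal C(\bar s_l)$ converge in $L^1$ to
\[
D=\eta\,\E\,\mathcal C(\bar s^{\,\infty}_0)\succ0 .
\]
Approximating the weights $\Phi^{t-1-l}$ by step functions of slow time shows that the conditional covariances sum, in the limit, to $\int_0^\tau e^{-Kx}De^{-Kx}dx$.

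So $n_t$ tends in law to the Gaussian with this covariance and with mean $e^{-K\tau}Y_0-\int_0^\tau e^{-Kx}f\,dx$. This is the law of $Y_\tau$. Since $n_t-P(w_t-w^*)\to0$ in $L^2$, part (a) follows.

\subsection{Parts (c) and (d)}
Let $\lambda<0$. Let $\Pi$ project onto the $\lambda$-eigenspace of $K$, and put $\Pi'=P-\Pi$. Call a state \emph{good} if its \emph{height} $p=|\Pi n|$ satisfies
\[
p\ge\max(|\Pi'n|,\,|s|,\,1).
\]

\runin{One Epoch.}
Start from a good state of height $p$, and run for a slow time $\tau\in[1,3]$. By \eqref{eq:crude} and \eqref{eq:finite},
\[
\|u_l\|_2+\|\zeta_l\|_2\le C\big(1+\eps p+(1-c)^lp\big).
\]
Insert this into \eqref{eq:duhamel} and use the orthogonality of martingale differences. Together with \eqref{eq:finite}, this yields
\[
\|n_t-\Phi^tn_0\|_2+\|s_t\|_2\le C(1+\eps p).
\]
Fix a small $\kappa>0$. By Chebyshev's inequality, for large $m$,
\[
|n_t-e^{-K\tau}n_0|\le\kappa p\quad\text{and}\quad|s_t|\le p,
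\]
except with probability $C_\kappa(p^{-2}+\eps^2)$. On this event,
\[
|\Pi n_t|\ge(e^{|\lambda|\tau}-\kappa)p,\qquad
|\Pi'n_t|\le(e^{-\lambda'\tau}+\kappa)p,
\]
where $\lambda'>\lambda$ is the next eigenvalue of $K$, if there is one. Choose $\kappa$ small in terms of $\delta$, $\lambda$, and $\lambda'$. Then the new state is good and has height at least $e^{(|\lambda|-\delta/2)\tau}p$.

\runin{Reaching a Good State.}
As $\tau\to\infty$, the vector $e^{-|\lambda|\tau}\Pi Y_\tau$ tends to a Gaussian on the range of $\Pi$, which is nondegenerate because $D\succ0$. Meanwhile $e^{-|\lambda|\tau}\Pi'Y_\tau\to0$ in probability. At any fixed slow time, \eqref{eq:fast} and \eqref{eq:finite} bound $\limsup_m\|s_t\|_2$ by a constant that does not depend on that time. By part (a), for each $p_0$ there is therefore a $\tau_0$ with the following property. For all large $m$, with probability at least $1-\delta/2$, the state at step $t_0=\lfloor\tau_0/(\eta\eps^2)\rfloor$ is good and has height at least $p_0$.

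\runin{Iteration.}
Let $t$ have slow time $\tau\ge\tau_0+2$. Cut $[t_0,t]$ into at most $\tau$ epochs with slow lengths in $[1,3]$. After $i$ successful epochs, the height is at least $p_0e^{|\lambda|i/2}$. By the Markov property, all epochs succeed with conditional probability at least
\[
\prod_{0\le i<\tau}\big(1-C_\kappa p_0^{-2}e^{-|\lambda|i}-C_\kappa\eps^2\big)\ge(1-\delta/2)\,e^{-C\eps^2\tau},
\]
provided that $p_0$ and $m$ are large. In that case $|n_t|\ge e^{(|\lambda|-\delta/2)(\tau-\tau_0)}$. Since $|w_t|\ge|n_t|/2-|w^*|$, we have $|w_t|\ge e^{(|\lambda|-\delta)\tau}$ once $\tau$ exceeds a constant. This is the probability bound in (c). With \eqref{eq:loss}, it gives $\E L(w_t)\to\infty$ as soon as $C\eps^2<2(|\lambda|-\delta)$.

For (d), note that $e^{|\lambda|\tau}=2^m$ at $t=t^*$. For $t\le(1-\theta)t^*$ and small $\delta$, the second-moment bound gives $\eps\|w_t\|_2\to0$ uniformly, so $G_t\to0$ by \eqref{eq:gap}. At $t=\lceil(1+\theta)t^*\rceil$ and for small $\delta$, part (c) gives $\eps|w_t|\ge2^{\theta m/2}$ with probability at least $1-\delta-o(1)$. Since $\delta$ can be taken arbitrarily small, \eqref{eq:loss} completes the proof. \hfill$\blacksquare$

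\section{Proof of Theorem~\ref{thm:class}}\label{sec:proof2}
\subsection{Unbiased Formats}
Put $H=A^\top A$ and $\kappa=\alpha^2/(1-\alpha^2)$, and define
\[
V_t=(w_t-w^*)^\top H^{-1}(w_t-w^*),\quad x_t=|A(q_t-w^*)|^2 .
\]
Then $|r_t|^2=L^*+x_t$ and $\E_tg_t=H(q_t-w^*)$. By (F3), there is a constant $\omega$, depending on the problem, such that
\[
\E_t[g_t^\top H^{-1}g_t]\le x_t+\omega|r_t|^2 .
\]
If $g=A^\top\hat r$, we can take $\omega=\alpha^2$, because $AH^{-1}A^\top$ is an orthogonal projection.

By (F2) and the Cauchy--Schwarz inequality,
\[
|q-w|^2\le\alpha^2(|w-w^*|+|w^*|)^2\le|w-w^*|^2+\kappa|w^*|^2 .
\]
Expanding the left side around $w^*$ gives
\[
2\langle w-w^*,q-w^*\rangle\ge|q-w^*|^2-\kappa|w^*|^2 .
\]
Since $|q_t-w^*|^2\ge x_t/\|A\|^2$, it follows that
\begin{align*}
\frac{\E_tV_{t+1}-V_t}{\eta}\le{}&-\frac{x_t}{\|A\|^2}+\kappa|w^*|^2\\
&+\eta(1+\omega)x_t+\eta\omega L^*.
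\end{align*}
Choose $\eta_0$ with $\eta_0(1+\omega)\|A\|^2\le1/2$ and $\eta_0\omega\|A\|^2\le\kappa$. For $\omega=\alpha^2$, the value $1/(4\|A\|^2)$ qualifies. Summing over $t$ and using $V_t\ge0$ gives $\mathcal E\le2\kappa\mathcal B$.

\subsection{Biased Formats}
We build a nearly flat direction that quantized weights cannot follow, and let the bias push the weights along it. Let $j$ be a column for which the vectors \eqref{eq:pairs} span $\R^2$. Constants below do not depend on the two small parameters $\theta$ and $\sigma$.

\runin{A Flat Direction.}
By (F2), only finitely many ratios of quantized weights lie in $[1,2]$. Choose $\ell\ge1$ so that $1+2^{-\ell}$ is not one of them. Use three blocks of $k$ channels, and let $z_1,z_2,z_3$ be the $j$th coordinates of the three blocks. Create one band, with zero labels and only its first row nonzero, for each of the linear forms
\[
z_2-z_1,\qquad z_3-z_2-2^{-\ell}z_1,
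\]
and for each of the other $3k-3$ coordinates.

By (F1), these bands form a matrix $A_0$ that $F$ leaves unchanged. Its kernel is spanned by the vector $v$ with $(z_1,z_2,z_3)=(1,1,1+2^{-\ell})$ and zeros elsewhere. Again by (F1), the mean gradient of each band is a multiple of its nonzero row, and so is orthogonal to $v$. Moreover,
\begin{equation}\label{eq:miss}
|A_0q|\ge c|q|\quad\text{for all quantized weights }q .
\end{equation}
Otherwise a sequence of normalized quantized weights would tend to $\pm v/|v|$. Its ratios $z_3/z_2$ would tend to $1+2^{-\ell}$, which is impossible.

\runin{A Push.}
Take two pairs $(T,r)$ and $(T',r')$, at points of continuity, whose vectors \eqref{eq:pairs} are linearly independent. Negating a tile negates its vector. After such sign changes, a convex combination of the two vectors has first coordinate zero and second coordinate negative.

Given a small $\theta>0$, approximate the weights of this combination by rationals, and list copies of the two pairs in these proportions. Append equally many copies of $(\ee_1\ee_j^\top,0)$. By (F3), this pair has vector $(0,0)$ and is a point of continuity. We obtain a list $(T_i,r^{(i)})$, $1\le i\le J$, whose vectors \eqref{eq:pairs} have an average $(p_1,p_2)$ with
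\[
|p_1|\le\theta,\qquad p_2\le-2c_0,
\]
where $c_0>0$ does not depend on $\theta$.

Let $\sigma$ be a small power of two. For each $i$, add a band with tiles $(\sigma T_i,0,0)$ and labels $-r^{(i)}$. The resulting matrix $A$ has full column rank because $Av\ne0$. The residual of band $i$ is $r^{(i)}+O(\sigma|q|)$. Continuity and (F3) give, for each of the three types of pair and all $x\in\R^k$,
\[
\Psi_j(T_i,r^{(i)}+x)\le\Psi_j(T_i,r^{(i)})+c_0+C|x|^2 .
\]
Summing over the bands, we find a constant $C_0$ such that
\[
\E\langle v,w_{t+1}-w_t\rangle\ge\eta\sigma J\big(c_0-C_0\sigma^2\,\E|q_t|^2\big).
\]

Suppose that the time averages of $\E|q_t|^2$ had upper limit below $c_0/(C_0\sigma^2)$. Then $\E\langle v,w_t\rangle$ would grow at least linearly. Since $|q_t|\ge(1-\alpha)|w_t|$, those averages would be unbounded, a contradiction. By \eqref{eq:miss}, for every $\eta>0$ and every $w_0$,
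\begin{equation}\label{eq:big}
\mathcal E+L^*\ge c/\sigma^2 .
\end{equation}

\runin{The Exact Solution.}
Fix $\theta$ and let $\sigma\to0$. The labels do not depend on $\sigma$, so $L^*\le|y|^2$ and $|A_0w^*|\le|Aw^*|\le|y|$ stay bounded. Hence $w^*$ lies within a bounded distance of $(u/\sigma)v$ for some real $u$. The normal equation in the direction $v$ reads
\[
u\cdot\frac1J\sum_i|F(T_i)\ee_j|^2+p_1=o(1).
\]
The coefficient of $u$ is at least $1/2$, because of the appended pairs. Thus $|u|\le2\theta+o(1)$. Since $\|A\|\to\|A_0\|$, we get $\sigma^2\mathcal B\le C\theta^2+o(1)$, while \eqref{eq:big} gives $\sigma^2\mathcal E\ge c-o(1)$. Choosing first $\theta$ and then $\sigma$ small enough yields $\mathcal E>R\,\mathcal B$. \hfill$\blacksquare$

\end{document}
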